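# A Coding Theorem for Branch-and-Bound in Convexified Learning from Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized empirical risk minimization with constrained labels becomes a convex mixed integer program when the terms of its objective are convexified one at a time (Shcherbatyi and Andres, 2016). We determine how much search this program requires. For $n$ elements to be classified, the smallest branch-and-bound tree that certifies a bound $\tau$ below the optimum has $\exp(nR(\tau)+o(n))$ leaves, where $R$ is a rate-distortion function of the instance. This holds for every data set, every bounded additive convex extension and every fixed number of classes, also under constraints on class sizes. The lower bound applies to arbitrary convex disjunctions, and split disjunctions attain it. The exponent is positive exactly when the continuous relaxation fails to certify $\tau$. We also determine the exponent for branching on single labels, and for the best convex extension that is independent of the constraints. For the Hinge loss with strong L2 regularization, we obtain a closed form. For clustering and ranking, we prove exponential lower bounds.

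## 1 Introduction

Consider a set $S$ of $n\ge2$ elements with features $x_s\in\mathbb R^m$, a non-empty set $Y\subseteq\{0,1\}^S$ of feasible labelings, a convex set $\Theta\subseteq\mathbb R^m$, a convex regularizer $\omega\ge0$, a loss $l\ge0$ that is convex in its first argument, and a constant $C>0$. *Learning from constraints* is the problem

$$\tau^*:=\inf_{(\theta,y)\in\Theta\times Y}\varphi(\theta,y),\qquad \varphi(\theta,y):=\frac1n\sum_{s\in S}d_s(\theta,y_s),\tag{1}$$

with $d_s(\theta,j):=\omega(\theta)+C\,l(\langle x_s,\theta\rangle,j)$. The choice of $Y$ determines the task:

- Fixing some labels, or bounding the sizes of the classes, gives semi-supervised or unsupervised classification.
- If $S$ consists of pairs and $Y$ encodes equivalence relations, the task is clustering.
- If $S$ consists of pairs and $Y$ encodes linear orders, the task is ranking.

Shcherbatyi and Andres (2016) replace $\varphi$ by a *convex extension*, a jointly convex function that agrees with $\varphi$ at feasible points. Their efficient extensions are *additive*:

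$$\phi'(\theta,y)=\frac1n\sum_{s\in S}g_s(\theta,y_s)\qquad\text{with every }g_s\text{ convex}.\tag{2}$$

Their main example is $g_s=d_s^{**}$, the tightest convex extension of $d_s$.

The purpose of (2) is to open the problem to methods of convex mixed integer programming, such as branch-and-bound and outer approximation (Bonami et al., 2012). Shcherbatyi and Andres leave open how tightness should be weighed against computational cost. To answer this, one has to know how much search a given extension leaves to be done.

### 1.1 Contribution

We determine the amount of search, instance by instance, up to a subexponential factor.

In Section 3, we associate with (2) a function $R$ that is defined by information quantities of single labels. Theorem 5 shows that, for classification, $R(\tau)$ is the exponent of the smallest branch-and-bound tree that certifies $\tau$. Theorem 6 gives the exponent for trees that branch on single labels. To our knowledge, the exponent of optimal trees with general disjunctions was previously known only for particular constructed instances.

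In Section 4, we turn to specific extensions. For the L2-regularized Hinge loss with $C\le\frac12$, the exponent is Shannon's rate-distortion function of a fair coin. For every fixed $C$ and isotropic data of growing dimension, the exponent of proving optimality tends to that of exhaustive enumeration. We then determine the best exponent attainable by any convex extension to the whole cube, additive or not, and give lower bounds for clustering and ranking.

All lower bounds are unconditional. They concern methods that keep the convex extension fixed during the search.

## 2 Related Work

### 2.1 Size of Branch-and-Bound Trees

Exponential lower bounds for branching on single variables go back to Jeroslow (1974) and Chvátal (1980). For general disjunctions, Dadush and Tiwari (2020) prove an exponential bound for the cross-polytope. Dey et al. (2023) sharpen it and treat packing, covering and traveling salesman instances. Further hard families are due to Dey and Shah (2022) and Gläser and Pfetsch (2024). Hijazi et al. (2014) give an exponential example for outer approximation. These works construct hard instances, whereas we prove matching bounds for all instances of a class.

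Kullmann (2009) and Le Bodic and Nemhauser (2017) study a model in which each variable improves the bound by fixed amounts. Optimal trees are hard to compute even there (Anderson et al., 2021). For one fixed $\theta$, branching on single labels is an instance of this model, and we use their ordering of variables in the proof of Theorem 6.

Cutting planes can be exponentially stronger than branching (Basu et al., 2023). Cuts that strengthen the individual terms of (2), such as those of van der Laan and Romeijnders (2024), change the extension and are outside our model.

Our proofs borrow random covering from rate-distortion theory (Shannon, 1959; Berger, 1971), an entropy bound on conditional means (cf. Impagliazzo et al., 2014), an energy increment argument (cf. Frieze and Kannan, 1999), and online gradient descent (Zinkevich, 2003). The main additional difficulty is to turn a code into a tree of linear disjunctions whose leaves are valid for all fractional labelings and all parameters at once.

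### 2.2 Learning with Constrained Labels

Chapelle et al. (2006) solve small semi-supervised problems by branching on labels. Convex relaxations for weak supervision include those of Joulin and Bach (2012) and Li et al. (2013). Piccialli et al. (2023) develop an exact algorithm based on semidefinite bounds. Guo and Schuurmans (2008) observe that label symmetry makes the minimizers of convex relaxations uninformative. Corollary 9 turns this symmetry into a lower bound on search.

## 3 Smallest Trees

In this section, we allow $K\ge2$ classes. Let $\Delta\subset\mathbb R^K$ be the probability simplex, with vertices $e_1,\dots,e_K$. Let $\emptyset\ne Y\subseteq\{e_1,\dots,e_K\}^S$ and $P:=\operatorname{conv}Y$. For $K=2$, we identify $\Delta$ with $[0,1]$.

We consider any function (2) with convex $g_s:\Theta\times\Delta\to[0,1]$. The set $\Theta$ is compact and convex. It contains a Euclidean ball and lies in the concentric ball of $\kappa$ times the radius. By John's theorem, $\kappa\le m$ in suitable affine coordinates. We write

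$$\tau_0:=\inf_{\Theta\times P}\phi',\qquad \tau^*:=\inf_{\Theta\times Y}\phi'.$$

This setting includes $g_s=d_s^{**}$ on $\mathbb R^m$ with L2 or L1 regularization. Indeed, $\phi'\ge\omega$, so one can restrict $\theta$ to a sublevel set of $\omega$ and rescale the objective. Then $\kappa=1$ for L2 and $\kappa=\sqrt m$ for L1.

**Definition 1** Let $\tau\le\tau^*$.

- A *cover* certifying $\tau$ is a family of convex subsets of $\Theta\times P$, on each of which $\phi'\ge\tau$, whose union contains $\Theta\times Y$. Its least size is $N_{\rm cov}(\tau)$.
- A *tree* divides $P$ recursively by *splits* $\langle a,y\rangle\le b\ \vee\ \langle a,y\rangle\ge b+1$ with $a$ and $b$ integral. The *cell* of a node is the set of points of $P$ that reach it. The tree certifies $\tau$ if $\phi'\ge\tau$ on $\Theta\times V$ for the cell $V$ of every leaf. The least number of leaves, including those with empty cells, is $N_{\rm split}(\tau)$.
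- $N_{\rm var}(\tau)$ is this number for trees that split on single coordinates only.

We have $N_{\rm cov}\le N_{\rm split}\le N_{\rm var}\le|Y|$. Branching on arbitrary convex sets in $(\theta,y)$ yields a cover. So does outer approximation: if affine minorants $\ell_1,\dots,\ell_N$ of $\phi'$ satisfy $\max_i\ell_i\ge\tau$ on $\Theta\times Y$, then the sets $\{\ell_i\ge\tau\}$ form a cover.

### 3.1 General Disjunctions

Let $H$ denote entropy and $\mathrm{KL}$ relative entropy, both in nats.

**Definition 2** A *spread* of $p\in P$ is a family $\pi=(\pi_s)_{s\in S}$ of finitely supported distributions on $\Delta$ such that $\pi_s$ has mean $p_s$. Its *information* and its *value* at $\theta$ are

$$I(\pi):=\frac1n\sum_s\Big(H(p_s)-\mathbb E_{u\sim\pi_s}H(u)\Big),\qquad G(\theta,\pi):=\frac1n\sum_s\mathbb E_{u\sim\pi_s}\,g_s(\theta,u).\tag{3}$$

The *rate function* of the instance is

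$$R(\tau):=\sup_{(\theta,p)\in\Theta\times P}\ \inf\big\{I(\pi)\ \big|\ \pi\text{ is a spread of }p,\ G(\theta,\pi)\ge\tau\big\}.\tag{4}$$

Equivalently, $I(\pi)=\frac1n\sum_s\mathbb E_{u\sim\pi_s}\mathrm{KL}(u\|p_s)$. One may think of a random labeling with marginals $p$, and of $u$ as the conditional distribution of one label given the leaf that the labeling reaches.

**Lemma 3** On $(-\infty,\tau^*]$, the function $R$ is convex and non-decreasing, takes values in $[0,\ln K]$, and vanishes exactly for $\tau\le\tau_0$. Suppose that $P$ contains a point each of whose coordinates is at least $\alpha>0$ or vanishes on all of $Y$. Then $R(\tau)\ge\alpha(\tau-\tau_0)^2/8$ for $\tau_0\le\tau\le\tau^*$.

For $p\in P$, let $H_Y(p)$ be the largest entropy of a distribution on $Y$ with mean $p$. The *entropy deficit* of the constraints is

$$\Gamma(Y):=\sup_{p\in P}\Big(\sum_sH(p_s)-H_Y(p)\Big).\tag{5}$$

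Throughout, $O(\cdot)$ hides constants that depend only on $K$.

**Lemma 4** If $Y$ is a Cartesian product over $S$, then $\Gamma(Y)=0$. If $S$ is partitioned into $r$ groups, and $Y$ is defined by integer lower and upper bounds on the size of each class within each group, then $\Gamma(Y)/n=O\big((r\ln n/n)^{1/K}\big)$.

Thus $\Gamma(Y)=o(n)$ for fixed labels, for sets of candidate labels, and for constraints on class proportions in $o(n/\ln n)$ groups.

**Theorem 5** There is a constant $c_K$ such that the following holds with $\varepsilon:=c_K(\kappa^4\ln n/n)^{1/13}$. For every instance and every $\tau\le\tau^*$,

$$\ln N_{\rm cov}(\tau)\ \ge\ nR(\tau)-\Gamma(Y),\tag{6}$$

$$\ln N_{\rm split}(\tau-\varepsilon)\ \le\ nR(\tau)+\varepsilon n.\tag{7}$$

Consequently, for every $\delta>0$ and every $\tau\le\tau^*-\delta$,

$$R(\tau)-\frac{\Gamma(Y)}n\ \le\ \frac{\ln N_{\rm cov}(\tau)}n\ \le\ \frac{\ln N_{\rm split}(\tau)}n\ \le\ R(\tau)+\varepsilon\Big(1+\frac{\ln K}\delta\Big).\tag{8}$$

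We note four consequences for constraints with $\Gamma(Y)=o(n)$.

- Splits on the labels attain the same exponent as arbitrary convex disjunctions.
- In (4), the supremum over $\theta$ is outside the infimum. Certifying $\tau$ for all parameters therefore has the same exponent as certifying it for the hardest single parameter.
- No continuity of $g_s$ is needed, so the discontinuous L1 extensions of Shcherbatyi and Andres are covered. For L2 regularization, $\varepsilon$ does not depend on the dimension.
- For product sets $Y$, Lemma 3 applies with $\alpha=1/K$. A tree of polynomial size then improves the bound $\tau_0$ by only $O(\sqrt{\ln n/n})$.

### 3.2 Single Labels

Now let $K=2$ and $Y=\{0,1\}^S$. A fixed label is represented by a function $g_s$ that does not depend on its second argument. With $\underline g_s(\theta):=\inf_{q\in[0,1]}g_s(\theta,q)$, define

$$z_s(\theta,\lambda):=\min\Big\{e^{-\lambda\underline g_s(\theta)},\ e^{-\lambda g_s(\theta,0)}+e^{-\lambda g_s(\theta,1)}\Big\},$$

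$$R_{\rm var}(\tau):=\sup_{\theta\in\Theta,\ \lambda\ge0}\Big(\lambda\tau+\frac1n\sum_s\ln z_s(\theta,\lambda)\Big).\tag{9}$$

**Theorem 6** For every $\tau\le\tau^*$, we have $\ln N_{\rm var}(\tau)\ge nR_{\rm var}(\tau)$. There is an absolute constant $c_0$ such that, for $0<\varepsilon\le1$ and $n\ge(c_0m/\varepsilon)^9$,

$$\ln N_{\rm var}(\tau-\varepsilon)\le nR_{\rm var}(\tau)+\varepsilon n.$$

## 4 Specific Convex Extensions

In this section, $K=2$.

### 4.1 L2 Regularization

Let $d_s(\theta,j)=\frac12\|\theta\|^2+C\max\{0,1-(2j-1)\langle x_s,\theta\rangle\}$ on $\mathbb R^m$, and let $g_s=d_s^{**}$. We do not rescale the objective here, as this affects only the constant in the error terms. Define

$$J(D):=\ln2-H\Big(\frac{1-\sqrt D}2\Big)=\sum_{i\ge1}\frac{D^i}{2i(2i-1)},\qquad 0\le D\le1.\tag{10}$$

**Corollary 7** Suppose that $\|x_s\|=1$ for all $s$, and that $P$ contains $(\frac12,\dots,\frac12)$. Let $\Lambda$ be the largest eigenvalue of $\frac1n\sum_sx_sx_s^T$.

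1. If $C\le\frac12$ and $0\le D\le1-\Lambda$, then $\tau:=C-\frac{C^2}2(1-D)$ satisfies $\tau\le\tau^*$ and $R(\tau)=J(D)$. If also $Y=\{0,1\}^S$, then $N_{\rm var}(\tau)\ge2^{Dn}$.
2. If $C\ge\frac12$ and $2C\Lambda\le1$, then $R(\tau^*)\ge J(1-2C\Lambda)$.

For example, take $Y=\{0,1\}^S$, $C\le\frac12$ and isotropic data, so that $\Lambda=1/m$. Proving optimality takes at least $1.31^n$ leaves for $m=2$ and $1.77^n$ leaves for $m=10$. For every fixed $C$, the base tends to $2$ as $m\to\infty$. Since $J(D)<D\ln2$ for $0<D<1$, general splits are exponentially better than single labels in the first case.

### 4.2 Tightest Convex Extensions

Let $\Theta$ be compact, and let every $d_s(\cdot,j)$ be convex and $L$-Lipschitz with values in $[0,1]$. Call $\phi'$ *oblivious* if it is convex on $\Theta\times[0,1]^S$ and agrees with $\varphi$ on all of $\Theta\times\{0,1\}^S$. An oblivious extension need not be additive or efficiently computable. Definition 1 applies to it unchanged.

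Let $\phi^{**}$ be the tightest oblivious extension. Unlike the tightest extension from $\Theta\times Y$, it does not depend on the constraints.

Let $\mathcal M$ be the set of finitely supported distributions on $\Theta$. For $\nu\in\mathcal M$ and $q\in[0,1]$, define

$$\hat g_s(\nu,q):=\min\big\{\mathbb E\,d_s(\vartheta,Z)\ \big|\ \vartheta\sim\nu,\ Z\in\{0,1\},\ \mathbb EZ=q\big\},\tag{11}$$

where the minimum is over joint distributions of $(\vartheta,Z)$. Let $\hat R$ be the function (4) with $\mathcal M$ and $\hat g_s$ in place of $\Theta$ and $g_s$.

**Theorem 8** Let $\tau\le\tau^*$. Every oblivious extension satisfies

$$\ln N_{\rm cov}(\tau)\ge n\hat R(\tau)-\Gamma(Y).$$

For every $\varepsilon>0$ and $n\ge n_0(\varepsilon,m,L\operatorname{diam}\Theta)$, the extension $\phi^{**}$ satisfies

$$\ln N_{\rm split}(\tau-\varepsilon)\le n\hat R(\tau)+\varepsilon n.$$

### 4.3 Clustering and Ranking

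In addition to the assumptions of Section 4.2, suppose that $\Theta=-\Theta$ and $d_s(-\theta,1-j)=d_s(\theta,j)$. This symmetry holds for the logistic, Hinge and squared Hinge losses with L1 or L2 regularization. Let $\tau_u$ be the minimum of $\varphi$ over $\Theta\times\{0,1\}^S$, that is, with the constraints dropped.

**Corollary 9** For every oblivious extension and every $0<\gamma\le\tau^*-\tau_u$:

1. If $n$ is even and $Y$ consists of the labelings with $n/2$ ones, then $N_{\rm cov}(\tau_u+\gamma)\ge e^{2\gamma^2n}/(n+1)$.
2. If $S$ consists of the unordered pairs of a set $A$, and $Y$ encodes the equivalence relations or the linear orders on $A$, then $N_{\rm cov}(\tau_u+\gamma)\ge e^{\gamma^2(|A|-1)}$.

Hence, exponential search is needed before the constraints raise the bound by any constant, even with an exact description of $\operatorname{conv}Y$. In the second case $|Y|\le|A|!$, so for fixed $\gamma$ the exponent is correct up to a factor $O(\ln|A|)$.

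## 5 Conclusion

For classification, the search left by an additive convex extension is governed by a rate-distortion function, and it is exponential whenever a constant part of the relaxation gap must be closed. The same holds for the tightest extension that ignores the constraints. For large data sets, branching therefore cannot make up for a lack of tightness. The exact exponent for clustering and ranking remains open.

## Appendix: Proofs

We use two facts repeatedly.

**Sampling.** If $\hat u$ is the empirical distribution of $k$ independent draws from $u\in\Delta$, then $\mathbb E\hat u=u$ and

$$H(u)-\mathbb EH(\hat u)=\mathbb E\,\mathrm{KL}(\hat u\|u)\le\sum_{j:u(j)>0}\frac{\mathbb E(\hat u(j)-u(j))^2}{u(j)}\le\frac{K-1}k.\tag{12}$$

**Shrinking.** Choose coordinates in which $\Theta$ contains the unit ball about $0$ and lies in the ball of radius $\kappa$. For $k\ge2$, let $\Theta_k:=(1-1/k)\Theta$. The ball of radius $1/k$ about any point of $\Theta_k$ lies in $\Theta$. Thus the subgradients of a convex function $f:\Theta\to[0,1]$ have norm at most $k$ on $\Theta_k$. Moreover, $f((1-1/k)\theta)\le f(\theta)+1/k$, so

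$$\inf_\Theta f\ge\inf_{\Theta_k}f-1/k.\tag{13}$$

### A.1 Proof of Lemma 3

Consider the spread of $p$ that is supported on the vertices of $\Delta$. Its value is affine in $p$ and at least $\tau^*$ for $p\in Y$, hence for all $p\in P$. Its information is at most $\ln K$. Thus $0\le R\le\ln K$.

For fixed $p$, both $I$ and $G$ are affine in $\pi$. So the infimum in (4) is convex and non-decreasing in $\tau$, and so is $R$. The spread concentrated at $p$ shows that $R(\tau)=0$ for $\tau\le\tau_0$.

Let $\bar y$ be the point in the statement. Take $(\theta,p^0)\in\Theta\times P$ with $\gamma:=\tau-\phi'(\theta,p^0)>0$. Put $\eta:=\gamma/2$ and $p:=(1-\eta)p^0+\eta\bar y$.

For $s\in S$ and $u\in\Delta$, let $1-t$ be the minimum of $u(j)/p^0_s(j)$ over the support of $p^0_s$, and let $j$ attain it. Then $u=(1-t)p^0_s+tu'$ for some $u'\in\Delta$, so $g_s(\theta,u)\le g_s(\theta,p_s^0)+t$. If $t>\eta$, then

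$$p_s(j)-u(j)=(t-\eta)p^0_s(j)+\eta\bar y_s(j)\ge\max\{\eta\alpha,\ (t-\eta)p_s(j)\}.$$

In $\mathrm{KL}(u\|p_s)=\sum_i\big(u(i)\ln\frac{u(i)}{p_s(i)}-u(i)+p_s(i)\big)$, every term is non-negative. Since $u(j)\le p_s(j)$, the $j$-th term is at least $(p_s(j)-u(j))^2/(2p_s(j))\ge\eta\alpha(t-\eta)/2$. In all cases, therefore, $t\le\eta+2\,\mathrm{KL}(u\|p_s)/(\eta\alpha)$.

Averaging over a spread $\pi$ of $p$ with $G(\theta,\pi)\ge\tau$ gives $\gamma\le\eta+2I(\pi)/(\eta\alpha)$. Hence $I(\pi)\ge\alpha\gamma^2/8$. Now let $\gamma\to\tau-\tau_0$. The barycenter of $Y$ always qualifies with $\alpha=1/|Y|$, so $R(\tau)>0$ for $\tau>\tau_0$. ∎

### A.2 Proof of Lemma 4

For a product set, take independent labels.

For the second claim, fix $p\in P$ and an integer $k\ge1$. Let $\hat p\in P$ be the average of $k$ independent samples from a distribution on $Y$ with mean $p$. The function $H_Y$ is concave, so $H_Y(p)\ge\mathbb EH_Y(\hat p)$. By (12), $\mathbb E\sum_sH(\hat p_s)\ge\sum_sH(p_s)-Kn/k$.

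Fix $\hat p$. Divide each group into at most $(k+1)^{K-1}$ parts $T$ on which $\hat p_s$ has a constant value $\hat p_T$. For each group, the matrix with entries $|T|\hat p_T(j)$ has integer row sums. By the integrality of network flow polytopes, it is the mean of a random integer matrix with the same row sums, whose entries and column sums are those of the original rounded up or down.

Label each part uniformly at random with these multiplicities. The resulting labeling lies in $Y$ and has mean $\hat p$. Given the multiplicities, the entropy of part $T$ is the logarithm of a multinomial coefficient. By Stirling's formula, this is at least $|T|H(\hat p_T)-O(\ln n)$.

Hence $\Gamma(Y)=O(n/k+rk^{K-1}\ln n)$. If $r\ln n\le n$, take $k=\lceil(n/(r\ln n))^{1/K}\rceil$. Otherwise, use $\Gamma(Y)\le n\ln K$. ∎

### A.3 Proof of Theorem 5

**Proof of (6).** Let $V_1,\dots,V_N$ be a cover, and fix $(\theta,p)\in\Theta\times P$. Let $Z\in Y$ be random with mean $p$ and entropy $H_Y(p)$. Let $X$ be the least index with $(\theta,Z)\in V_X$, and put $Q:=\mathbb E[Z\mid X]$.

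By convexity, $(\theta,Q)\in V_X$, so $\phi'(\theta,Q)\ge\tau$. The distributions of the $Q_s$ therefore form a spread $\pi$ of $p$ with $G(\theta,\pi)\ge\tau$. As $Q_s$ is the conditional distribution of $Z_s$ given $X$,

$$\ln N\ge H(X)=H(Z)-H(Z\mid X)\ge H_Y(p)-\sum_s\mathbb EH(Q_s)\ge nI(\pi)-\Gamma(Y).$$

Taking the supremum over $(\theta,p)$ proves (6).

**Proof of (7).** Let $k:=\lfloor(n/(16K^2\kappa^4\ln n))^{1/13}\rfloor$. If $k<2$, then $\varepsilon\ge\ln K$ for large $c_K$, and (7) follows from $N_{\rm split}\le K^n$. So let $k\ge2$. It suffices to construct a tree that certifies $\tau-7/k$ and has $\exp(nR(\tau)+O(n/k))$ leaves. Put

$$M:=2K\kappa k,\qquad \rho:=n/k^2,\qquad \beta:=1/(2M^2k^4).$$

The choice of $k$ gives $\beta n\ge2$, $\rho^2\ge2nM^2$ and $\rho\ge1$. Let $U:=\{u\in\Delta\mid ku\in\mathbb Z^K\}$, so that $|U|\le(k+1)^{K-1}$. Partition $S$ into $k$ *blocks* of size at most $\lceil n/k\rceil$.

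Steps 1 to 3 construct, for each $p\in P$, a code for the labelings that resemble $p$. Steps 4 and 5 assemble the tree, and Step 6 verifies its bound.

*Step 1: One spread for all parameters.* Fix $p\in P$. For each $\theta\in\Theta_k$, there is a spread of $p$ with value at least $\tau$ and information at most $R(\tau)+1/k$. Replace each of its atoms $u$ by the random point $\hat u\in U$ of (12). By convexity, the value does not decrease. The information increases by at most $(K-1)/k$.

The spreads of $p$ on $U$ with information at most $R(\tau)+K/k$ form a polytope. The function $G$ is linear on it, and convex and continuous in $\theta\in\Theta_k$. By the minimax theorem (Sion, 1958), one spread $\pi$ on $U$ satisfies

$$I(\pi)\le R(\tau)+K/k\qquad\text{and}\qquad G(\theta,\pi)\ge\tau\quad\text{for all }\theta\in\Theta_k.$$

*Step 2: Affine minorants.* Let $\theta^*$ minimize $G(\cdot,\pi)$ over $\Theta_k$. By the optimality condition and the sum rule (Rockafellar, 1970, Theorems 27.4 and 23.8), there are subgradients $v_{s,u}$ of $g_s(\cdot,u)$ at $\theta^*$, for $s\in S$ and $u\in U$, such that

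$$\sum_s\mathbb E_{u\sim\pi_s}\big[g_s(\theta^*,u)+\langle v_{s,u},\theta-\theta^*\rangle\big]\ge n\tau\qquad\text{for all }\theta\in\Theta_k.\tag{14}$$

They satisfy $\|v_{s,u}\|\le k$.

Let $\Delta_u$ be the smallest face of $\Delta$ that contains $u$. The point $(\theta^*,u)$ is in the relative interior of $\Theta\times\Delta_u$. Hence $v_{s,u}$ extends to a subgradient of $g_s$ on this set (Rockafellar, 1970, Theorem 23.9). That is, there is $c_{s,u}\in\mathbb R^K$, zero outside the support of $u$, with $\langle c_{s,u},u\rangle=0$ and

$$g_s(\theta,q)\ge g_s(\theta^*,u)+\langle v_{s,u},\theta-\theta^*\rangle+\langle c_{s,u},q\rangle\qquad\text{on }\Theta\times\Delta_u.\tag{15}$$

Evaluating at $(\theta^*,e_j)$ gives $c_{s,u}(j)\le1$. Since $\langle c_{s,u},u\rangle=0$ and non-zero coordinates of $u$ are at least $1/k$, also $c_{s,u}(j)\ge-k$.

*Step 3: A code for each block.* If $p_s(j)>0$, put $W_s(u\mid j):=\pi_s(u)u(j)/p_s(j)$. Otherwise, let $W_s(\cdot\mid j)$ be concentrated at $e_j$. In both cases, $W_s(\cdot\mid j)$ is a distribution on $U$, it satisfies $p_s(j)W_s(u\mid j)=\pi_s(u)u(j)$, and $W_s(u\mid j)>0$ implies $e_j\in\Delta_u$.

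Let $\tilde\pi_s(u):=(1-1/k)\pi_s(u)+1/(k|U|)$. Define $\psi_s(u):=(g_s(\theta^*,u),\,2\kappa v_{s,u})$ and, whenever $W_s(u\mid j)>0$,

$$\xi_s(u,j):=\Big(\psi_s(u),\ c_{s,u}(j),\ \ln\frac{W_s(u\mid j)}{\tilde\pi_s(u)}\Big)\in\mathbb R^{m+3}.$$

The ratio in the last coordinate is at most $k|U|$, and $x\ln^2x\le1$ on $(0,1]$. So for $u\sim W_s(\cdot\mid j)$,

$$\mathbb E\|\xi_s(u,j)\|^2\le1+4\kappa^2k^2+k^2+\big(1+\ln^2(k|U|)\big)\le M^2.$$

Let $w_{s,j}$ be the mean of $\xi_s(u,j)$ under this distribution. Then $\|w_{s,j}\|\le M$ and

$$\bar w_s:=\sum_jp_s(j)w_{s,j}=\big(\mathbb E_{\pi_s}\psi_s,\ 0,\ \iota_s\big),\qquad 0\le\iota_s\le\mathbb E_{\pi_s}\mathrm{KL}(u\|p_s)+\frac2k.\tag{16}$$

Here $\iota_s\ge0$ because it is an average of relative entropies. The upper bound follows from $\tilde\pi_s\ge(1-1/k)\pi_s$.

For a block $B$, call $y\in\Delta^S$ *typical on $B$* if

$$\Big\|\sum_{s\in B}\sum_j\big(y_s(j)-p_s(j)\big)w_{s,j}\Big\|\le\rho.\tag{17}$$

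Call $u\in U^B$ a *codeword* if $\big\|\sum_{s\in B}(\psi_s(u_s)-\mathbb E_{\pi_s}\psi_s)\big\|\le2\rho$. For $t\ge0$, let

$$V_u(t):=\Big\{y\in\Delta^S\ \Big|\ y_s\in\Delta_{u_s}\text{ for all }s\in B,\ \ \sum_{s\in B}\langle c_{s,u_s},y_s\rangle\ge-t\Big\}.$$

Put $\iota_B:=\sum_{s\in B}\iota_s$ and $N_B:=\lceil2Kn\,e^{\iota_B+2\rho}\rceil$.

*Claim.* There is a list of at most $N_B$ codewords $u$ whose sets $V_u(2\rho)$ together contain every $y$ that is integral and typical on $B$.

To prove this, take such a $y$, with $y_s=e_{j_s}$ for $s\in B$. Draw $u_s\sim W_s(\cdot\mid j_s)$ independently. The vector $\sum_{s\in B}(\xi_s(u_s,j_s)-w_{s,j_s})$ has expected squared norm at most $nM^2\le\rho^2/2$. By Markov's inequality and (17), with probability at least $\frac12$,

$$\Big\|\sum_{s\in B}\big(\xi_s(u_s,j_s)-\bar w_s\big)\Big\|\le2\rho.$$

For such $u$, the three components of this vector show, respectively, that $u$ is a codeword, that $y\in V_u(2\rho)$, and that

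$$\prod_{s\in B}\tilde\pi_s(u_s)\ge e^{-\iota_B-2\rho}\prod_{s\in B}W_s(u_s\mid j_s).$$

A sample from $\prod_{s\in B}\tilde\pi_s$ is therefore a codeword that covers $y$ with probability at least $\frac12e^{-\iota_B-2\rho}$. All of $N_B$ independent samples fail with probability at most $e^{-Kn}$. There are at most $K^n$ labelings of $B$, so a union bound proves the claim.

*Step 4: Reaching a cell of typical points.* For any real $a$ and $b$, there is a split whose two sides, within $\Delta^S$, satisfy $\langle a,y\rangle<b$ and $\langle a,y\rangle\ge b-1$, respectively. Indeed, let $\tilde a:=\lceil na\rceil$ coordinatewise. Then $n\langle a,y\rangle\le\langle\tilde a,y\rangle\le n\langle a,y\rangle+n$, and we split into $\langle\tilde a,y\rangle\le\lceil nb\rceil-1$ and $\langle\tilde a,y\rangle\ge\lceil nb\rceil$. We call this *testing* $\langle a,y\rangle$ against $b$, with a *low* and a *high* side.

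Starting from the root, the tree proceeds in rounds. A node with an empty cell becomes a leaf. Otherwise, a round takes the point $p$ of least Euclidean norm in the current cell, with the objects of Steps 1 to 3 for this $p$. For each block $B$, each $s'\in B$, each class $j'$ and each sign, define

$$a_s(j):=\pm\langle w_{s',j'},w_{s,j}\rangle/M^2\quad\text{for }s\in B,\qquad a_s(j):=0\quad\text{otherwise}.$$

Test these $2Kn$ functions $\langle a,y-p\rangle$ against $\beta n$, one after another. On the low side, continue with the next test. On the high side, start a new round.

Suppose all tests of a round come out low. Expanding the square in (17) and using $\|y-p\|_1\le2n$ bounds it by $2n\cdot M^2\beta n=\rho^2$. So every point of the cell is typical on every block, and we pass to Step 5.

On a high side, every point $y$ satisfies $\langle a,y-p\rangle\ge\beta n/2$. Since $\|a\|^2\le Kn$ and $p$ has least norm in a convex set containing $y$,

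$$\|y\|^2\ge\|p\|^2+\|y-p\|^2\ge\|p\|^2+\beta^2n/(4K).$$

As $\|y\|^2\le n$ on $\Delta^S$, every path has at most $1+4K/\beta^2$ rounds. Each round has $2Kn+1$ outcomes. The number of nodes at which this step ends is thus $\exp(O(\kappa^4k^{12}\ln n))=\exp(O(n/k))$.

*Step 5: Running the codes.* In a cell of typical points, process the blocks in order. For a block $B$, go through its list of codewords. For a codeword $u$, let

$$f_u(y):=\sum_{s\in B}\ \sum_{j:\,u_s(j)=0}y_s(j),$$

and test $\sum_{s\in B}\langle c_{s,u_s},y_s\rangle-(n+2\rho+2)f_u(y)$ against $-2\rho$.

- The low side is disjoint from $V_u(2\rho)$. There, continue with the next codeword.
- On the high side, split into $f_u\le0$ and $f_u\ge1$. The second cell is empty, because $\langle c_{s,u_s},y_s\rangle\le1$. The first lies in $V_u(3\rho)$. There, continue with the next block.

When the list is exhausted, the claim shows that the remaining cell has no point that is integral on $B$. Enumerating the labelings of $B$ by coordinate splits ends this branch with $K^{|B|}$ empty leaves.

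This enumeration is never followed by another block, so its cost enters the count only once. Below each cell from Step 4, the number of leaves is at most

$$\Big(1+k\big(1+K^{\lceil n/k\rceil}\big)\Big)\prod_BN_B.$$

By (16) and Step 1, $\sum_B\iota_B\le nR(\tau)+O(n/k)$. Together with Step 4, the tree has $\exp(nR(\tau)+O(n/k))$ leaves.

*Step 6: The bound at the leaves.* A point $y$ in a non-empty leaf lies in $V_u(3\rho)$ for one codeword $u$ of each block. Concatenate these codewords to $(u_s)_{s\in S}$. For $\theta\in\Theta_k$, the vector $\zeta:=(1,(\theta-\theta^*)/(2\kappa))$ has norm at most $\sqrt2$. By (15), the definition of codewords, and (14),

$$n\phi'(\theta,y)\ge\sum_s\langle\psi_s(u_s),\zeta\rangle-3k\rho\ge\sum_s\langle\mathbb E_{\pi_s}\psi_s,\zeta\rangle-6k\rho\ge n\tau-6n/k.$$

By (13), $\phi'(\cdot,y)\ge\tau-7/k$ on $\Theta$. This proves (7).

**Proof of (8).** Only the last inequality remains. If $\varepsilon>\delta$, it follows from $N_{\rm split}\le K^n$. Otherwise, apply (7) at $\tau+\varepsilon$. By Lemma 3, $R(\tau+\varepsilon)\le R(\tau)+(\varepsilon/\delta)\ln K$. ∎

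### A.4 Proof of Theorem 6

For a node of a tree on single labels, call $\sum_{s\text{ fixed}}g_s(\theta,y_s)+\sum_{s\text{ free}}\underline g_s(\theta)$ its *bound at $\theta$*.

**Lower bound.** We may assume that every split fixes a free label. Fix $\theta$ and $\lambda$, and give each node the weight

$$\prod_{s\text{ fixed}}e^{-\lambda g_s(\theta,y_s)}\prod_{s\text{ free}}z_s(\theta,\lambda).$$

The weight of a node is at most the sum of the weights of its children. A leaf has bound at least $n\tau$, hence weight at most $e^{-\lambda n\tau}$. Therefore $\prod_sz_s(\theta,\lambda)\le N_{\rm var}(\tau)\,e^{-\lambda n\tau}$.

**Upper bound.** *Step 1: One block and one parameter.* Fix $\theta$, a non-empty $B\subseteq S$ and $t\le\sum_{s\in B}\min_jg_s(\theta,j)$. In this step, bounds are sums over $B$ only. Put

$$F:=\sup_{\lambda\ge0}\Big(\lambda t+\sum_{s\in B}\ln z_s(\theta,\lambda)\Big)\ge0.$$

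We construct a tree with at most $2|B|e^F$ leaves, each with bound at least $t$ at $\theta$.

Let $\lambda_s$ be the value of $\lambda$ at which the two terms defining $z_s$ are equal, or $\infty$ if there is none. The first term is the minimum for $\lambda\le\lambda_s$, and the second for $\lambda\ge\lambda_s$. Branch in order of increasing $\lambda_s$, and stop as soon as the bound reaches $t$. If $\lambda_s=\infty$, then $\underline g_s(\theta)=\min_jg_s(\theta,j)$. By the assumption on $t$, such elements are never branched on.

Consider the nodes that branch on a given $s'$, and let $\lambda:=\lambda_{s'}$. Summed over all labelings of the earlier elements, $e^{-\lambda\cdot\text{bound}}$ equals $\prod_{s\in B}z_s(\theta,\lambda)$. Each node that branches on $s'$ contributes more than $e^{-\lambda t}$, so there are at most $e^F$ of them. The tree thus has at most $1+|B|e^F$ leaves.

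*Step 2: Representative blocks.* Assume $\kappa\le m$. Put $k:=\lceil5/\varepsilon\rceil$, $T:=\lceil\kappa^2k^4\rceil$ and $b:=\lfloor n/T\rfloor$. There are $T$ disjoint blocks of size $b$ such that each block $B$ satisfies, for all $\theta\in\Theta_k$ and $\lambda\in[0,k]$,

$$\frac1b\sum_{s\in B}\ln z_s(\theta,\lambda)\le\frac1n\sum_{s\in S}\ln z_s(\theta,\lambda)+\frac1k,\qquad \frac1b\sum_{s\in B}\min_jg_s(\theta,j)\ge\tau-\frac1k.\tag{18}$$

To see this, choose the blocks at random, and note that $\frac1n\sum_s\min_jg_s(\theta,j)\ge\tau^*$. The summands range over intervals of length at most $k$. They are $k^2$-Lipschitz in $\theta$ and $1$-Lipschitz in $\lambda$. It therefore suffices to bound the deviations by $1/(2k)$ on a $1/(8k^3)$-net, which has $(mk)^{O(m)}$ points. By Hoeffding's inequality for sampling without replacement (Hoeffding, 1963), each such deviation has probability at most $e^{-b/(2k^4)}$. For large $c_0$, a union bound applies.

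Use Step 1 with $t:=b(\tau-2/k)$. For $\lambda\le k$, (18) bounds the expression defining $F$ by $b(R_{\rm var}(\tau)+1/k)$. For $\lambda>k$, use $\ln z_s\le\ln2-\lambda\min_jg_s(\theta,j)$ to bound it by $b(\ln2-\lambda/k)<0$. Hence $F\le b(R_{\rm var}(\tau)+1/k)$ for every block and every $\theta\in\Theta_k$.

*Step 3: All parameters.* Process the blocks $B_1,\dots,B_T$ in order, starting with $\theta_1:=0$. For $B_i$, attach the tree of Step 1 at the parameter $\theta_i$. At each of its leaves, let $f_i(\theta)$ be the bound over $B_i$ at $\theta$, divided by $b$. This is a convex function from $\Theta$ to $[0,1]$ with $f_i(\theta_i)\ge\tau-2/k$. Take a subgradient $v_i$ at $\theta_i$, and let $\theta_{i+1}$ be the projection of $\theta_i-k^{-3}v_i$ onto $\Theta_k$.

For every $\theta\in\Theta_k$, since $\|v_i\|\le k$,

$$\|\theta_{i+1}-\theta\|^2\le\|\theta_i-\theta\|^2-2k^{-3}\big(f_i(\theta_i)-f_i(\theta)\big)+k^{-4}.$$

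Summing along any path gives $\sum_i(f_i(\theta_i)-f_i(\theta))\le\kappa^2k^3/2+T/(2k)\le T/k$. By (13), $\frac1T\sum_if_i\ge\tau-4/k$ on $\Theta$.

Fewer than $T\le n/k$ elements lie outside the blocks, and their terms are non-negative. So the tree certifies $\tau-5/k\ge\tau-\varepsilon$. The logarithm of its number of leaves is at most

$$T\ln(2b)+n\big(R_{\rm var}(\tau)+1/k\big)\le nR_{\rm var}(\tau)+\varepsilon n.\qquad∎$$

### A.5 Proof of Corollary 7

Write $\sigma=2q-1$. The right side of

$$g_s(\theta,q)\ge C-\tfrac{C^2}2+\tfrac12\|\theta-C\sigma x_s\|^2\tag{19}$$

is convex. At $\sigma=\pm1$, it equals $\frac12\|\theta\|^2+C(1-\sigma\langle x_s,\theta\rangle)\le d_s$. This proves (19).

For $0\le t\le1$, the point $(0,q)$ is the mixture of $(t(1-q)x_s,1)$ and $(-tqx_s,0)$ with weights $q$ and $1-q$. Therefore

$$g_s(0,q)\le C-\big(2Ct-\tfrac{t^2}2\big)\,\tfrac{1-\sigma^2}4.\tag{20}$$

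Let $\pi$ be a spread of $p$, and let $\bar\sigma_s:=2p_s-1$. Average (19), minimize over $\theta$, and use $\|\frac1n\sum_s\bar\sigma_sx_s\|^2\le\frac\Lambda n\sum_s\bar\sigma_s^2$. This gives

$$G(\theta,\pi)\ge C-\frac{C^2}2\Big(1-\frac1n\sum_s\mathbb E_{\pi_s}\sigma^2+\frac\Lambda n\sum_s\bar\sigma_s^2\Big).\tag{21}$$

For integral $p$, we obtain $\tau^*\ge C-C^2\Lambda/2$.

*Part 1.* The last inequality gives $\tau\le\tau^*$. With $t=2C$, (19) and (20) yield $g_s(0,q)=C-\frac{C^2}2(1-\sigma^2)$.

Take $\theta=0$ and $p=(\frac12,\dots,\frac12)$. A spread has value at least $\tau$ iff the average of $\sigma^2$ is at least $D$. Its information is the average of $J(\sigma^2)$. As $J$ is convex and increasing, $R(\tau)\ge J(D)$.

Conversely, for any $p$, let $\pi_s$ be the distribution with mean $p_s$ on the points with $\sigma^2=D+(1-D)\bar\sigma_s^2$. By (21) and $\Lambda\le1-D$, its value is at least $\tau$ for every $\theta$. With $w:=\bar\sigma_s^2$ and $w':=D+(1-D)w$, element $s$ contributes $J(w')-J(w)$ to $nI(\pi)$. The derivative of this expression in $w$ is

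$$\frac{(1-w')J'(w')-(1-w)J'(w)}{1-w}\le0,$$

because $w'\ge w$ and $(1-w)J'(w)=\frac12-\sum_{i\ge1}w^i/(4i^2-1)$ is decreasing. The contribution is thus at most its value $J(D)$ at $w=0$. Hence $R(\tau)=J(D)$.

The bound on $N_{\rm var}$ follows from Theorem 6 with $\theta=0$ and $\lambda=2\ln2/C^2$.

*Part 2.* With $t=1$, (20) gives $g_s(0,q)\le C-\frac C4(1-\sigma^2)$. A spread of $(\frac12,\dots,\frac12)$ with value at least $\tau^*$ at $\theta=0$ therefore has average $\sigma^2$ at least $1-2C\Lambda$. Conclude by the convexity of $J$. ∎

### A.6 Proof of Theorem 8

The value $\phi^{**}(\theta,y)$ is the infimum of $\mathbb E\varphi(\vartheta,Z)$ over finitely supported random points of $\Theta\times\{0,1\}^S$ with mean $(\theta,y)$. Indeed, this infimum is convex. By Jensen's inequality, it equals $\varphi$ at integral $y$ and dominates every oblivious extension.

For a fixed distribution $\nu$ of $\vartheta$, the couplings in (11) can be realized simultaneously, by drawing the $Z_s$ independently given $\vartheta$. Hence

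$$\phi^{**}(\theta,y)=\inf\Big\{\frac1n\sum_s\hat g_s(\nu,y_s)\ \Big|\ \nu\in\mathcal M\text{ has mean }\theta\Big\}.\tag{22}$$

For the lower bound, fix $\nu\in\mathcal M$ and $p\in P$. Repeat the proof of (6) with $\theta$ the mean of $\nu$. By (22), $\tau\le\phi'(\theta,Q)\le\frac1n\sum_s\hat g_s(\nu,Q_s)$. The rest of that proof is unchanged.

For the upper bound, let $\mathcal M'$ be the simplex of distributions on a smallest $\varepsilon/(2L)$-net of $\Theta$. Its dimension is bounded in terms of $\varepsilon$, $m$ and $L\operatorname{diam}\Theta$. On $\mathcal M'\times[0,1]$, the function $\hat g_s$ is the value of a transportation problem as a function of its marginals. So it is convex, with values in $[0,1]$.

The additive instance $(\mathcal M',\hat g_s)$ has optimum at least $\tau^*$ and rate function at most $\hat R$. For $n\ge n_0$, Theorem 5 gives a tree for it that certifies $\tau-\varepsilon/2$ with at most $\exp(n\hat R(\tau)+\varepsilon n)$ leaves.

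Moving the atoms of any $\nu\in\mathcal M$ to nearest points of the net increases each $\hat g_s(\nu,q)$ by at most $\varepsilon/2$. By (22), the same tree certifies $\tau-\varepsilon$ for $\phi^{**}$. ∎

### A.7 Proof of Corollary 9

Let $(\theta^0,y^0)$ attain $\tau_u$, and let $\nu$ be uniform on $\{\theta^0,-\theta^0\}$. By symmetry, $\hat g_s(\nu,\frac12)\le d_s(\theta^0,y^0_s)$. Moreover, $\hat g_s(\nu,\cdot)$ is $1$-Lipschitz, because $d_s$ takes values in $[0,1]$. By (22),

$$\phi'(0,y)\le\tau_u+\frac1n\sum_s\big|y_s-\tfrac12\big|.$$

Take a cover of size $N$ that certifies $\tau_u+\gamma$. For a random $Z\in Y$, define $X$ and $Q$ as in the proof of (6), with $\theta=0$. Then $\frac1n\sum_s|Q_s-\frac12|\ge\gamma$ always. By the inequalities of Pinsker and Cauchy–Schwarz,

$$\sum_s\big(\ln2-\mathbb EH(Q_s)\big)\ge2\gamma^2n.\tag{23}$$

For part 1, let $Z$ be uniform on $Y$. Then $H(Z)\ge n\ln2-\ln(n+1)$. The claim follows from (23) and $\ln N\ge H(Z)-\sum_s\mathbb EH(Q_s)$.

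For part 2, let $Z$ encode the equivalence relation of a uniformly random two-coloring of $A$, or a uniformly random linear order. On any set $E\subseteq S$ of disjoint pairs, the labels are independent fair bits. Therefore

$$\ln N\ge H(Z_E)-H(Z_E\mid X)\ge\sum_{s\in E}\big(\ln2-\mathbb EH(Q_s)\big).$$

The set $S$ can be partitioned into at most $|A|$ such sets. Summing and using (23) gives $|A|\ln N\ge2\gamma^2\binom{|A|}2$. ∎
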